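# When Common Neighbors Finds the Best Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to suggest a link for a node is to pick the non-neighbor with which it shares the most neighbors. Sarkar, Chakrabarti and Moore showed that, in a latent space model with deterministic links, this choice is almost as close as the closest non-neighbor. With degrees of order $n$, radius $r$ and dimension $D$, their bound on the excess distance has order $rn^{-1/(2D)}$. We determine the heuristic's performance up to constant factors, for logistic links of any sharpness $\alpha\ge 1/r$ and in every fixed dimension $D\ge2$. In particular, we give a necessary and sufficient condition for it to return *exactly* the best node. Performance is not monotone in the noise: the heuristic misses the best node when links are deterministic, but finds it when $\log n\le\alpha r\ll\sqrt n$. For bounded $\alpha r$ it succeeds if and only if $D\ge5$. In the deterministic model the excess distance has exact order $rn^{-D/(2D-1)}$.

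## 1 Introduction

Counting common neighbors is among the simplest link prediction methods, and it is competitive in experiments (Liben-Nowell & Kleinberg, 2003). An explanation was given by (Sarkar et al., 2010). Nodes have hidden positions, and the ideal prediction for a node $i$ is its closest non-neighbor, OPT. The heuristic returns the non-neighbor MAX with the largest count. Their Theorem 3.2 bounds $d_{MAX}-d_{OPT}$ when links are deterministic. It does not address the true size of the error, whether MAX can equal OPT, or how noisy links affect the prediction. We answer these three questions.

The paper makes the following contributions.

- We find the order of the rank of MAX, when non-neighbors are sorted by true distance. One formula covers all $\alpha r\in[1,\infty]$, with no logarithmic gap between the upper and lower bounds.
- We characterize exactly when $P(MAX=OPT)\to1$.
- On both sides of this range we find the order of $d_{MAX}-d_{OPT}$. For a polynomial range of $\alpha$ we also find its leading constant.
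- The results hold whenever the degree tends to infinity, however slowly.

Section 2 covers earlier work and the model. Section 3 states the main theorem, and sections 4–6 prove it in order of increasing noise. Section 7 concludes. The longer proofs of lemmas are in the appendix.

## 2 Review of Previous Studies

### 2.1 Link Prediction

At a fixed confidence level, the bound of (Sarkar et al., 2010) has order $rn^{-1/(2D)}$. For finite $\alpha$ they bound the probability of a common neighbor, but give no bound on $d_{MAX}-d_{OPT}$. Their framework was extended to node features by (Mao et al., 2023), and to degree weighting in hyperbolic graphs by (Shi & Meyer, 2026).

Stronger guarantees follow from work on estimating latent distances. For deterministic links in the plane and $n\ge C\log N$, the common-neighbor estimates of (Dani et al., 2022, Theorem 3.6) give an excess distance of $O(r\sqrt{\log N/n})$. For noisy links on general manifolds, (Huang et al., 2026) estimate distances in dense graphs to within $N^{-2/(D+5)}$, up to logarithms. Their multi-stage algorithm thus resolves the spacing between nodes when $D\ge6$. These works control the errors of all pairs. We study the winning node directly, which also yields lower bounds.

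Our hardest step concerns the near-maximizers of a Poisson field on a sphere. Its Gaussian analogue is the persistence problem, whose exponent was found by (Molchan, 1999). See (Aurzada & Helmer, 2026) for manifolds, and (Mönch, 2026) and arXiv:2612.33510 for sharp Gaussian asymptotics. We borrow three ideas from this line of work: the symmetry of the location of the maximum, a change of measure, and an exponential functional. The Poisson estimates that we need are proved here.

### 2.2 The Latent Space Model

We use the model of (Hoff et al., 2002), as modified by (Sarkar et al., 2010). Fix $D\ge2$. Node $i$ has a given position in a ball $\Omega\subset\mathbb R^D$ of unit volume. The other $N-1$ nodes are independent and uniform in $\Omega$. Given the positions, pairs are linked independently, with probability $1/(1+e^{\alpha(d-r)})$ at distance $d$. When $\alpha=\infty$, a pair is linked iff $d\le r$. Set

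$$n=(N-1)r^D,\qquad a=\alpha r\in[1,\infty].$$

The parameters may depend on $N$ arbitrarily, provided that $n\to\infty$. To exclude boundary effects, we assume that the ball of radius $3r+12(\log n)/\alpha$ around $i$ lies in $\Omega$. The expected degree of $i$ then has order $n$.

**Measuring the prediction.** Sort the non-neighbors of $i$ by their distance from $i$, and let $J$ be the rank of MAX. Thus $MAX=OPT$ iff $J=1$. All results hold however ties between counts are broken.

We write $c,C$ for positive constants, which may depend on $D$, and $\asymp$ for equality up to such constants. The notation $X\asymp_P b$ means that $X/b$ and $b/X$ are both bounded in probability. "W.h.p." means with probability tending to one, and $n$ is always taken large.

## 3 Common Neighbors at Arbitrary Sharpness

In all proofs we rescale so that $r=1$ and $i$ is at the origin. Let $f(y)=1/(1+e^{a(|y|-1)})$, which for $a=\infty$ is the indicator of the unit ball. In the *Poisson model*, the other nodes form a Poisson process of intensity $n$ on $\mathbb R^D$. Let $\mathcal B$ be the ball $B(0,\,2+8(\log n)/a)$.

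**Lemma 3.1** *In both models, w.h.p. every node within two hops of $i$ lies in $\mathcal B$. A sequence of events determined by the nodes and links inside $\mathcal B$ has probability tending to zero in one model iff it does in the other.*

We now work in the Poisson model. The neighbors $\mathcal Y$ of $i$ form a Poisson process of intensity $nf$. The non-neighbors, which we call *candidates*, form an independent Poisson process of intensity $n(1-f)$. List them as $x_j=d_j\theta_j$, with $d_1<d_2<\cdots$ and $|\theta_j|=1$. Let $\eta_j$ be the number of common neighbors of $i$ and candidate $j$. For a unit vector $\mathbf e$, define

$$A(t)=\int f(y)f(y-t\mathbf e)\,dy,\qquad \Lambda(t)=n\int_{|x|\le t}(1-f(x))\,dx .$$

Given the candidates, $\eta_j$ is Poisson with mean $nA(d_j)$. The numbers $\Gamma_j=\Lambda(d_j)$ form a unit-rate Poisson process, with independent uniform marks $\theta_j$. Since $\Gamma_j/j\to1$ almost surely, $J\asymp_P\Gamma_J$.

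**Lemma 3.2** *The following hold uniformly in $a\in[1,\infty]$.*

*(i) $A$ is bounded and nonincreasing, and $-A'(t)\asymp\min(1,at)$ on $(0,3/2]$.*

*(ii) $\int|f(y-x)-\mathbf 1\{|y-x'|\le1\}|\,dy\le C(|x-x'|+1/a)$.*

*(iii) $\Lambda(t)\le Cne^{a(t-1)}$ for $t<1$, and $\Lambda(t)\ge cn(t-1)$ for $t\ge1$. If $1/2\le s<t\le3/2$ and $\Lambda(s)>0$, then*

$$t-s\asymp\frac1a\log\frac{\Lambda(t)}{\Lambda(s)}+\frac{\Lambda(t)-\Lambda(s)}n.\tag{1}$$

*(iv) Let $a<\infty$. Then $\Lambda'(t)/\Lambda(t)\le D/t+a$. For $t\le1/a$ we have $\Lambda(t)\asymp ne^{-a}t^D$. For $1/2\le t\le1+K/a$ we have $\Lambda(t)\asymp(n/a)e^{a(t-1)}$, with constants depending on $K$.*

We use Bernstein's inequality in the following form. For a Poisson process of finite intensity measure $\nu$, and $|\phi|\le1$ with $v=\int\phi^2d\nu$, with probability at least $1-n^{-3}$,

$$\Big|\sum\phi-\int\phi\,d\nu\Big|\le C\big(\sqrt{v\log n}+\log n\big).\tag{2}$$

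We apply it conditionally on the candidates, to $\mathcal Y$ marked with its links to them. W.h.p. $\mathcal B$ holds at most $n^2$ candidates, so (2) can be used for all of these simultaneously.

**Lemma 3.3** *W.h.p. $\eta_1>0$, $d_J\le3/2$ and $A(d_1)-A(d_J)\le C\sqrt{\log n/n}$.*

**Proof:** By Lemma 3.2, $d_1\le5/4$ w.h.p., and $A(5/4)-A(3/2)\ge c$. By (2), w.h.p. $|\eta_j-nA(d_j)|\le C\sqrt{n\log n}$ for all candidates in $\mathcal B$. By Lemma 3.1, w.h.p. all other candidates have count zero. The claims follow because $\eta_J\ge\eta_1$. ■

By Lemmas 3.1 and 3.3, in both models OPT, the maximizers of the count and their ranks are w.h.p. determined inside $\mathcal B$. It therefore suffices to prove the main theorem in the Poisson model.

**Theorem 3.4** *Define*

$$U=n^{1-D/4}a^{-3D/4}e^{-a},\qquad W=\min\{a^2/n,\ n^{1/(2D-1)}\}.$$

*(a) The rank of the predicted node satisfies*

$$\boxed{\,J\asymp_P 1+\frac{U}{\log^{D/4}(2+U)}+W^{D-1}\,}$$

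*(b) $P(MAX=OPT)\to1$ if and only if $U\to0$ and $a^2/n\to0$.*

*(c) If $a^2/n\to\infty$, which includes the case $a=\infty$, then*

$$d_{MAX}-d_{OPT}\asymp_P r\Big(\frac{\log W}{a}+n^{-D/(2D-1)}\Big).$$

*If in addition $a\le n^{D/(2D-1)}$, then $\alpha(d_{MAX}-d_{OPT})=(D-1)\log(a^2/n)+O_P(1)$.*

*(d) If $U\to\infty$, then $d_{MAX}-d_{OPT}\asymp_P r\,(na^3\log U)^{-1/4}$.*

Passing to subsequences, we may assume that $U$ and $a^2/n$ converge in $[0,\infty]$. At most one of the two limits is positive. Section 4 treats $\lim a^2/n>0$, section 5 treats two zero limits, and section 6 treats $\lim U>0$. In sections 4 and 6, constants may also depend on a positive lower bound for the limit.

**Observations.** For $D\ge5$, the condition in (b) is simply $a\ll\sqrt n$. For $D=4$ we also need $a\to\infty$. For $D=2,3$ the additional requirement is

$$a-(1-D/4)\log n+(3D/4)\log\log n\to\infty .$$

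In the plane, for example, the theorem gives the following orders.

| Sharpness $a$ | Rank $J$ | $(d_{MAX}-d_{OPT})/r$ |
|---|---|---|
| bounded | $\sqrt{n/\log n}$ | $(n\log n)^{-1/4}$ |
| $\frac12\log n\le a\ll\sqrt n$ | exactly 1, w.h.p. | 0, w.h.p. |
| $\sqrt n\ll a\le n^{2/3}$ | $a^2/n$ | $\log(a^2/n)/a$ |
| $\infty$ | $n^{1/3}$ | $n^{-2/3}$ |

## 4 The Deterministic and Nearly Deterministic Cases

Assume $a^2/n\ge c$. The leading candidates now lie near the unit sphere $\mathbb S$, and they benefit from lying in a direction where $i$ happens to have many neighbors. To measure this, let

$$H(\theta)=|\mathcal Y\cap B(\theta,1)|,\qquad H^*=\max_{\theta\in\mathbb S}H(\theta).$$

Write $m=D-1$, and let $\sigma$ be the uniform probability measure on $\mathbb S$. The next two lemmas determine the size of the set of nearly best directions.

**Lemma 4.1** *For $t\ge n^{1/4}$, $\ P(H(\mathbf e)\ge H^*-t)\le C(t^2/n)^m$.*

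**Lemma 4.2** *For every $\epsilon>0$ there are $k,\delta>0$ such that, for each $t\in[n^{1/4},\sqrt n]$,*

$$P\big(\sigma\{H\ge H^*-kt\}\ge\delta(t^2/n)^m\big)\ge1-\epsilon.$$

**Separating direction from distance.** Set

$$u=\sqrt{n/W}=\max\{n/a,\ n^{m/(2D-1)}\},\qquad M=W^m=(n/u^2)^m .$$

Then $n^{1/3}\le u\le C\sqrt n$ and $\max\{n/(au),\,M/u\}=1$. Define $t_0$ by $\Lambda(t_0)=M$. Since $c\le M\le u$, Lemma 3.2(iii) gives $|t_0-1|\le Cu(\log n)/n$. It also gives $\Lambda(1/2)\to0$. By Lemma 3.3, we need only consider candidates with $1/2\le d_j\le3/2$. For these, let

$$z_j=\Gamma_j/M,\qquad g_j=\frac nu\big(A(t_0)-A(d_j)\big),\qquad\Delta(\theta)=\frac{H^*-H(\theta)}u .$$

By Lemma 3.2(i) and (1),

$$|g_j|\asymp\frac nu|d_j-t_0|\asymp\frac n{au}|\log z_j|+\frac Mu|z_j-1|.$$

Consequently,

$$c\log z_j\le g_j\le Cz_j\ \text{ if }z_j\ge1,\qquad -C\log(1/z_j)\le g_j\le0\ \text{ if }z_j\le1.\tag{3}$$

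Apply (2) to $\eta_j-H(\theta_j)$. Its conditional mean is $nA(d_j)-EH(\mathbf e)$. By Lemma 3.2(ii),

$$v\le Cn(|d_j-1|+1/a)\le Cu(|g_j|+\log n).$$

As $u\ge n^{1/3}$, w.h.p. all these candidates satisfy

$$\eta_j=F-u\big(\Delta(\theta_j)+g_j+\varepsilon_j\big),\qquad|\varepsilon_j|\le\tfrac12(1+|g_j|),\tag{4}$$

where $F=H^*+nA(t_0)-EH(\mathbf e)$ does not depend on $j$.

**Bounding the rank from above.** Fix $\epsilon>0$ and apply Lemma 4.2 with $t=\min(u,\sqrt n)\asymp u$. There are $k,\delta>0$ such that $\sigma\{\Delta\le k\}\ge\delta/M$ with probability at least $1-\epsilon$. Given such a $\mathcal Y$, the number of candidates with $\Gamma_j\le KM$ and $\Delta(\theta_j)\le k$ is Poisson with mean at least $K\delta$. For a large fixed $K$, one exists with probability at least $1-\epsilon$. It has $d_j\le3/2$, because $M=o(n)$.

Compare MAX with this candidate using (3) and (4). With probability at least $1-2\epsilon-o(1)$,

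$$\Delta(\theta_J)+g_J-\tfrac12|g_J|\le K_1,\tag{5}$$

for a constant $K_1=K_1(\epsilon)\ge1$. Since $\Delta\ge0$, (3) gives $z_J\le e^{CK_1}$.

**Bounding the rank from below.** If $z_J\le1$, then (3) and (5) give $\Delta(\theta_J)\le K_1+C\log(1/z_J)$. The candidates are independent of $H$. So by Lemma 4.1, the expected number of candidates that satisfy this inequality and have $z_j\le\gamma<1$ is

$$M\int_0^\gamma P\big(\Delta(\mathbf e)\le K_1+C\log(1/z)\big)\,dz\le C\int_0^\gamma\big(K_1+C\log(1/z)\big)^{2m}dz .$$

The right side tends to zero with $\gamma$. Hence $\Gamma_J\asymp_PM$, which is part (a).

**Bounding the distance.** Let $W\to\infty$. By (1), $d_J-d_1\asymp_P(\log W)/a+M/n$. If $a\ge n^{D/(2D-1)}$, then $M/n=n^{-D/(2D-1)}$. Otherwise $M/n\le n^{-D/(2D-1)}\le1/a$. This proves the first claim of (c).

When $a\le n^{D/(2D-1)}$ we have $\Gamma_J=O_P(n/a)$, so $d_J\le1+O_P(1/a)$. Lemma 3.2(iv) then gives the second claim:

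$$a(d_J-d_1)=\log(\Gamma_J/\Gamma_1)+O_P(1)=m\log(a^2/n)+O_P(1).$$

**Failure of exact prediction.** If $W\to\infty$, part (a) gives $P(J=1)\to0$. Otherwise $a\asymp\sqrt n$. The event $\{1/2\le\Gamma_1<\Gamma_2\le1,\ \theta_1\cdot\theta_2\le0\}$ has a fixed positive probability. On it, $d_1,d_2\to1$ and $d_2-d_1\le C/\sqrt n$.

Given such candidates, $\eta_2-\eta_1$ is a difference of independent Poisson variables, with mean at least $-C\sqrt n$. Its variance is at least $cn$, because a node in $B(\theta_2/2,1/10)$ links to $i$ and $x_2$ but not to $x_1$ with probability at least $1/8$. The central limit theorem gives $P(\eta_2>\eta_1)\ge c$, as (b) requires.

## 5 Exact Prediction under Moderate Non-determinism

Assume $U\to0$ and $a^2/n\to0$. We show that $J=1$ w.h.p. Condition on the candidates, and set

$$b=\min(d_1,1/a),\qquad\kappa=nb^2\min(1,a^3b^2),\qquad L_j=\log(\Gamma_j/\Gamma_1).$$

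**Lemma 5.1** *If $j\ge2$ and $d_j\le3/2$, the conditional probability that $\eta_j\ge\eta_1$ is at most $e^{-c\kappa L_j^2}$.*

**Proof:** Write $\eta_1-\eta_j=P_+-P_-$, where $P_+$ and $P_-$ count the points of $\mathcal Y$ linked to just one of the two candidates. They are independent Poisson variables, with means $\mu_+$ and $\mu_-$. Lemma 3.2(i), and Lemma 3.2(ii) with $x'=0$, give

$$\mu_+-\mu_-\ge cn(d_j-d_1)\min(1,ad_j),\qquad\mu_++\mu_-\le Cn(d_j+1/a).$$

By Lemma 3.2(iv), $L_j\le(D+1)(d_j-d_1)/b$. Checking the cases $d_j\le1/a$ and $d_j>1/a$ shows that

$$\frac{\min(1,ad_j)^2}{d_j+1/a}\ge\frac13\min(1,a^3b^2).$$

Hence $(\mu_+-\mu_-)^2/(\mu_++\mu_-)\ge c\kappa L_j^2$. The claim follows from the Chernoff bound

$$P(P_-\ge P_+)\le e^{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2}\le\exp\Big(-\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\Big).\qquad\blacksquare$$

Let $\tau=(e^a/n)^{1/D}$. Lemma 3.2(iv) gives $b\ge c\min(1/a,\Gamma_1^{1/D}\tau)$, so

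$$\kappa\ge c\min(1,\Gamma_1)^{4/D}\min\{n/a^2,\ n\tau^2,\ na^3\tau^4\}.$$

All three terms in braces diverge. The first does by assumption, and the third equals $U^{-4/D}$. The second equals $n^{1-2/D}e^{2a/D}$, and when $D=2$ the condition $U\to0$ forces $a\to\infty$. Thus $\kappa\to\infty$ in probability. By Lemmas 3.3 and 5.1, for every fixed $K>0$,

$$\limsup P(J\ne1)\le E\min\Big\{1,\sum_{j\ge2}e^{-KL_j^2}\Big\}.$$

The law of $(L_j)$ does not depend on $n$. Almost surely $L_j>0$ for $j\ge2$, and $L_j/\log j\to1$. By dominated convergence, the right side vanishes as $K\to\infty$. This proves (a) and (b) in this case.

## 6 The Strongly Non-deterministic Case

Assume $U\ge c$, which forces $a\le\log n$. The leading candidates are now very close to $i$, and their counts differ mainly through independent link noise. Let $\rho=(na^3)^{-1/4}$ and $\bar\rho=n^{-1/4}\log n$. By Lemma 3.2(iv),

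$$\Lambda(t)\asymp U(t/\rho)^D\quad\text{for }t\le\bar\rho.\tag{6}$$

In particular, $\Lambda(\bar\rho)/U\to\infty$.

**Lemma 6.1** *The model can be coupled with i.i.d. standard normal variables $\xi_j$, independent of the candidates, so that the following holds w.h.p. We have $d_J\le\bar\rho$, and all candidates with $d_j\le\bar\rho$ satisfy*

$$(\eta_j-F_0)/s=\xi_j-G_j+O(n^{-1/5}),\qquad G_j\asymp(\Gamma_j/U)^{2/D},$$

*where $F_0$ and $s>0$ do not depend on $j$.*

Let $\Phi$ be the standard normal distribution function, and $\bar\Phi=1-\Phi$.

**Bounded $U$.** Given $\epsilon>0$, choose $K$ so that $\xi_1-G_1\ge-K$ with probability at least $1-\epsilon$. Then $\xi_J\ge c\Gamma_J^{2/D}-K-1$. The expected number of candidates that satisfy this inequality and have $\Gamma_j>K'$ is

$$\int_{K'}^\infty\bar\Phi(c\gamma^{2/D}-K-1)\,d\gamma,$$

which vanishes as $K'\to\infty$. So $J=O_P(1)$, proving (a).

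For a large constant $C$, the event $\{\Gamma_2\le1,\ \xi_2>\xi_1+C\}$ has a fixed positive probability. Together with the conclusion of Lemma 6.1 it forces $\eta_2>\eta_1$. This proves (b).

**Diverging $U$.** Let $M=U/\log^{D/4}U$, and define $z$ by $\bar\Phi(z)=1/M$. Then $z\asymp\sqrt{\log U}$, so $zn^{-1/5}\to0$ and $zG_j\asymp(\Gamma_j/M)^{2/D}$. Put $\zeta_j=z(\xi_j-z)$. By the usual normal tail estimates,

$$MP(\zeta_j\ge y)=\bar\Phi(z+y/z)/\bar\Phi(z)$$

tends to $e^{-y}$ for fixed $y$, and is at most $C_Ke^{-y}$ for all $y\ge-K$.

The number of candidates with $\Gamma_j\le M$ and $\zeta_j\ge-K$ is therefore Poisson, with mean tending to $e^K$. Given $\epsilon>0$, take $K$ large enough that one exists with probability at least $1-\epsilon$. Comparing MAX with it gives

$$\zeta_J\ge c(\Gamma_J/M)^{2/D}-K'$$

for a constant $K'=K'(\epsilon)$. The expected number of candidates that satisfy this inequality and have $\Gamma_j/M\notin[\delta,1/\delta]$ is at most

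$$C_{K'}\,e^{K'}\int_{(0,\delta)\cup(1/\delta,\infty)}e^{-c\gamma^{2/D}}d\gamma .$$

This vanishes as $\delta\to0$. Hence $\Gamma_J\asymp_PM\to\infty$, which gives (a) and (b).

By (6), $d_J\asymp_P\rho(\log U)^{-1/4}$, whereas $d_1\asymp_P\rho U^{-1/D}$ is of smaller order. This proves (d) and completes the proof of Theorem 3.4. ■

## 7 Summary and Discussion

The common neighbors heuristic can miss the best node for two reasons. With sharp links, many candidates crowd near distance $r$, and the heuristic prefers one in a lucky direction. With diffuse links in low dimension, many candidates sit close to $i$, where the expected count is flat. In between, noise thins out the leading candidates, and OPT is far enough ahead to be found.

Our results are asymptotic, with implicit constants that depend on the dimension. They assume identical radii, a uniform density and a query node away from the boundary. Distinct radii and degree-weighted counts are left for future work.

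## References

Aurzada, F., & Helmer, M. (2026). Persistence probabilities of fractional Lévy fields indexed by hyperbolic space and other Riemannian manifolds. *arXiv:2608.17463*.

Chen, L. H. Y., Fang, X., & Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.*, *41*.

Dani, V., Díaz, J., Hayes, T. P., & Moore, C. (2022). Reconstruction of random geometric graphs: Breaking the Ω(r) distortion barrier. *arXiv:2107.14323*.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.*, *54*.

Hoff, P. D., Raftery, A. E., & Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Stat. Assoc.*, *97*.

Huang, H., Jiradilok, P., & Mossel, E. (2026). Denoising distances beyond the volumetric barrier. *arXiv:2604.00432*.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

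Liben-Nowell, D., & Kleinberg, J. (2003). The link prediction problem for social networks. *CIKM*.

Mao, H., et al. (2023). Revisiting link prediction: A data perspective. *arXiv:2310.00793*.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: Probabilities of small values. *Comm. Math. Phys.*, *205*.

Mönch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. *arXiv:2607.21374*.

Sarkar, P., Chakrabarti, D., & Moore, A. W. (2010). Theoretical justification of popular link prediction heuristics. *COLT*.

Sharp persistence asymptotics for fractional Brownian motion (2026). *arXiv:2612.33510*.

Shi, J., & Meyer, D. A. (2026). Why weighting matters: A theoretical perspective on link prediction heuristics. *arXiv:2610.25686*.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, *16*.

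## 8 Appendix

We write $\tilde O$ for bounds up to powers of $\log n$. Let $\mathcal C(R)=\{\theta\in\mathbb S:|\theta-\mathbf e|\le R\}$, so that $\sigma(\mathcal C(R))\asymp R^m$ for $R\le2$.

**Proof of Lemma 3.1.** A path of at most two hops from $i$ that leaves $\mathcal B$ has a step longer than $\ell=1+4(\log n)/a$. We have $\int f\le C$ and $\int_{|y|>\ell}f=\tilde O(n^{-4})$. So in either model the expected number of such paths is $\tilde O(n^{-2})$.

In the original units, $\mathcal B$ has volume $p\le(2/3)^D<1/2$. Given the number $k$ of other nodes in $\mathcal B$, the two models agree inside $\mathcal B$. With $N'=N-1$, the ratio of the binomial to the Poisson probability of $k$ is

$$\frac{P(\mathrm{Poi}((1-p)N')=N'-k)}{P(\mathrm{Poi}(N')=N')}.$$

By Stirling's formula, this is always at most $C$. It is at least $c_K>0$ when $|k-pN'|\le K\sqrt{N'}$, and this range has Poisson probability at least $1-K^{-2}$. Both implications follow. ■

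**Proof of Lemma 3.2.** Let $T,T'$ be independent, with $a(T-1)$ and $a(T'-1)$ standard logistic. Take $T=T'=1$ if $a=\infty$. Then $f(y)=P(T\ge|y|)$, so

$$A(t)=E\,\mathrm{vol}\big(B(0,T)\cap B(t\mathbf e,T')\big),$$

where a ball of negative radius is empty. The $t$-derivative of this volume is zero unless $|T-T'|<t<T+T'$. In that range it is minus the volume of the $(D-1)$-dimensional disk spanned by the intersection of the two spheres. The squared radius of this disk is

$$\frac{\big((T+T')^2-t^2\big)\big(t^2-(T-T')^2\big)}{4t^2}\le T^2 .$$

For finite $a$, the density of $T'$ is at most $a$. Hence $-A'(t)\le C\min(1,at)$.

For the lower bound, the event $\{T,T'\ge1,\ |T-T'|\le t/2\}$ has probability at least $c\min(1,at)$. On it the squared radius is at least $21/64$ when $t\le3/2$. Since $A\le\int f\le C$, this proves (i).

Part (ii) follows from $|f(y)-\mathbf 1\{|y|\le1\}|\le e^{-a\,|\,|y|-1|}$, together with $\mathrm{vol}(B(x,1)\triangle B(x',1))\le C|x-x'|$.

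For $a=\infty$, part (iii) is immediate, since $\Lambda(t)$ is a constant times $n(t^D-1)_+$. For finite $a$,

$$\Lambda'(t)\asymp nt^{D-1}\min(1,e^{a(t-1)}).$$

Integrating gives the stated bounds on $\Lambda$. For the last lower bound in (iv), it suffices to integrate over $[t-1/(4a),t]$. It follows that $\Lambda'\asymp\min(a\Lambda,n)$ on $[1/2,3/2]$. Equivalently, $\Lambda'/(a\Lambda)+\Lambda'/n\asymp1$ there, and integrating gives (1).

Finally, $\Lambda(t)=nt^D\int_{|x|\le1}(1-f(tx))\,dx$, and $\partial_t\log(1-f(tx))\le a$ for $|x|\le1$. Hence $\Lambda'/\Lambda\le D/t+a$. ■

**Proof of Lemma 4.1.** We bound the larger probability

$$w(t)=P\Big(\max_{\mathcal C(t^2/n)}H\ge H^*-t\Big)$$

by relating it to $w$ at a coarser scale. Let $n^{1/4}\le t\le\sqrt n/2$ and $R=t^2/n\le1/4$. Let $\mathcal E$ be the event that every maximizer of $H$ lies in $\mathcal C(8R)$. By rotation invariance, averaging over $\mathbf e$ gives

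$$P(\mathcal E)\le\sigma(\mathcal C(8R))\le CR^m.\tag{7}$$

*Points that favor $\mathbf e$.* Let

$$S=\{\mathbf e-\ell\omega:\ 1-2R\le\ell\le1-R,\ \omega\in\mathbb S,\ \omega\cdot\mathbf e\ge1/2\}.$$

This set lies in the unit ball, where $f\ge1/2$. So $\mu=n\int_Sf\asymp nR=t^2$. Let $Y$ have density proportional to $f$ on $S$. Then $|Y-\theta|\le1$ for all $\theta\in\mathcal C(R)$. We claim that, for some $c_0\in(0,1)$ depending only on $D$,

$$P(|Y-\theta|>1)\ge c_0\quad\text{for all }\theta\in\mathbb S\setminus\mathcal C(8R).\tag{8}$$

Write $v=\theta-\mathbf e=-\frac12|v|^2\mathbf e+v_\perp$, with $v_\perp$ orthogonal to $\mathbf e$. With probability at least $c_0$, the point $Y=\mathbf e-\ell\omega$ has $\omega\cdot\mathbf e\le3/4$ and $\omega\cdot v_\perp\ge|v_\perp|/2$. In that case,

$$\begin{aligned}|Y-\theta|^2&=\ell^2+(1-\ell\,\omega\cdot\mathbf e)|v|^2+2\ell\,\omega\cdot v_\perp\\&\ge1-4R+\tfrac14|v|^2+\tfrac12|v_\perp|\ \ge\ 1-4R+\tfrac12|v|\ >\ 1.\end{aligned}$$

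This proves (8).

*Change of measure.* Let $P_h$ be the law of $\mathcal Y$ when its intensity on $S$ is multiplied by $h\ge1$. This amounts to adding an independent $\mathrm{Poi}((h-1)\mu)$ number of independent copies of $Y$. The density of $P_h$ with respect to $P$ is $h^{|\mathcal Y\cap S|}e^{-(h-1)\mu}$. By Cauchy–Schwarz,

$$P_h(\mathcal E)^2\le e^{(h-1)^2\mu}\,P(\mathcal E)\,P_{h^2}(\mathcal E).\tag{9}$$

Put $K=4/c_0$, and choose $h$ so that $(h-1)\mu=Kt$. Then $h\le2$ and $(h-1)^2\mu\le C$.

Under $P_h$, w.h.p. at least $3t/c_0$ points are added. Empirical frequencies of Euclidean balls converge uniformly, at a rate that does not depend on the distribution (Vapnik & Chervonenkis, 1971). So by (8), with probability at least $1/2$, every $\theta\notin\mathcal C(8R)$ misses more than $t$ of the added points. Every $\theta\in\mathcal C(R)$ gains all of them. If the original points also satisfy the event defining $w(t)$, then $\mathcal E$ holds after the addition. By independence,

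$$P_h(\mathcal E)\ge w(t)/2 .$$

Under $P_{h^2}$, the number of added points has mean at most $3Kt$. With $L=6K$, it exceeds $Lt$ with probability at most $e^{-t}$. Suppose it does not, and $\mathcal E$ holds after the addition. Then the original field came within $Lt$ of its maximum somewhere in $\mathcal C(8R)\subset\mathcal C(L^2R)$. Hence

$$P_{h^2}(\mathcal E)\le w(Lt)+e^{-t}.$$

*The recursion.* Let $q(t)=w(t)(n/t^2)^m$. Substitute the last two bounds and (7) into (9), and use $n^me^{-t}\le1$. This gives

$$q(t)^2\le C_1\big(q(Lt)+1\big)\quad\text{for }n^{1/4}\le t\le\sqrt n/2 .$$

For $t>\sqrt n/2$, trivially $q(t)\le4^m$. Let $Q=\max(4^m,2C_1)$. If $q(Lt)\le Q$, then $q(t)^2\le2C_1Q\le Q^2$. Downward induction over the scales $L^kt$ gives $q(t)\le Q$ for all $t\ge n^{1/4}$. ■

**Proof of Lemma 4.2.** For $\beta>0$ define

$$\pi_\beta=\frac{e^{\beta H}}{\int e^{\beta H}d\sigma},\qquad\Psi(\beta)=-E\log\int e^{\beta(H-H^*)}d\sigma,\qquad I(\beta)=E\int\pi_\beta\log\pi_\beta\,d\sigma .$$

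Since $H^*\le|\mathcal Y|$, we may differentiate under the expectation. This gives $I=\Psi-\beta\Psi'$, that is,

$$(\Psi/\beta)'=-I/\beta^2.\tag{10}$$

*Upper bound on $I$.* Let $n^{-1/2}\le\beta\le1$ and $R=1/(n\beta^2)$. Rotation invariance gives $E\pi_\beta(\mathbf e)=1$ and $I(\beta)=E[\pi_\beta(\mathbf e)\log\pi_\beta(\mathbf e)]$. Jensen's inequality on $\mathcal C(R)$ gives

$$\log\pi_\beta(\mathbf e)\le-\log\sigma(\mathcal C(R))+\frac{\beta}{\sigma(\mathcal C(R))}\int_{\mathcal C(R)}\big(H(\mathbf e)-H(\theta)\big)\,d\sigma(\theta).$$

The Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that, for a nonnegative functional $G$ and a measurable set $V$,

$$E\big[G(\mathcal Y)\,|\mathcal Y\cap V|\big]=n\int_V E\,G(\mathcal Y\cup\{y\})\,f(y)\,dy .$$

Adding one point changes $\pi_\beta(\mathbf e)$ by a factor in $[e^{-\beta},e^\beta]$. So $E[\pi_\beta(\mathbf e)\,|\mathcal Y\cap V|]$ lies within a factor $e^{\pm\beta}$ of $n\int_Vf$.

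Apply this to $B(\mathbf e,1)\setminus B(\theta,1)$ and to $B(\theta,1)\setminus B(\mathbf e,1)$, for $\theta\in\mathcal C(R)$. By reflection symmetry, these sets have the same value of $n\int_Vf$, which is at most $CnR$. Therefore

$$E\big[\pi_\beta(\mathbf e)(H(\mathbf e)-H(\theta))\big]\le C(e^\beta-e^{-\beta})nR\le C\beta nR .$$

As $\beta^2nR=1$, we obtain

$$I(\beta)\le m\log(n\beta^2)+C.\tag{11}$$

*Upper bound on $\Psi(1)$.* Take a $(1/n)$-net of $\mathbb S$ with at most $Cn^m$ points. For each net point $\theta'$, count the $y\in\mathcal Y$ with $\big||y-\theta'|-1\big|\le2/n$. Let $X$ be the largest count. Each count is Poisson with bounded mean, so $EX\le\log Ee^X\le C\log n$. Within distance $1/n$ of a maximizer we have $H\ge H^*-X$. Hence $\Psi(1)\le C\log n$.

*Conclusion.* Integrate (10) over $[1/t,1]$ and use (11):

$$\Psi(1/t)\le\frac{C\log n}t+\frac1t\int_{1/t}^\infty\frac{m\log(n\beta^2)+C}{\beta^2}\,d\beta\le m\log(n/t^2)+C .$$

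Thus $Z=(n/t^2)^m\int e^{(H-H^*)/t}d\sigma$ satisfies $E\log Z\ge-C$. For an integer $k\ge1$, let $Z_k$ be the contribution to $Z$ from the set $\{H<H^*-kt\}$. Lemma 4.1 gives

$$EZ\le C,\qquad EZ_k\le C\sum_{l>k}l^{2m}e^{-l}.$$

Since $|\log Z|\le2Z-\log Z$, we have $E|\log Z|\le C$. By Markov's inequality, we can choose $\delta$ with $P(Z<2\delta)\le\epsilon/2$, and then $k$ with $P(Z_k>\delta)\le\epsilon/2$. Outside these two events,

$$(n/t^2)^m\,\sigma\{H\ge H^*-kt\}\ge Z-Z_k\ge\delta.\qquad\blacksquare$$

**Proof of Lemma 6.1.** By (6), $d_1\le\bar\rho/2$ w.h.p. Lemma 3.2(i) gives $A(\bar\rho/2)-A(\bar\rho)\ge cn^{-1/2}\log^2n$. So Lemma 3.3 yields $d_J\le\bar\rho$ w.h.p.

Given $\mathcal Y$ and the candidates, the $\eta_j$ are independent, and each is a sum of independent Bernoulli variables. Their means and variances are

$$F_j=\sum_{y\in\mathcal Y}f(y-x_j),\qquad S_j^2=\sum_{y\in\mathcal Y}f(y-x_j)\big(1-f(y-x_j)\big).$$

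Let $F_0=\sum_{y\in\mathcal Y}f(y)$ and $s^2=n\int f^2(1-f)\asymp n/a$. For $d_j\le\bar\rho$ we have $|f(y-x_j)-f(y)|\le a\bar\rho=\tilde O(n^{-1/4})$. By (2), w.h.p. all such candidates satisfy

$$F_j-F_0=-n\big(A(0)-A(d_j)\big)+\tilde O(n^{1/4}),\qquad S_j=s\big(1+\tilde O(n^{-1/4})\big).\tag{12}$$

We use Cramér's moderate deviation theorem (Feller, 1943; see also Chen et al., 2013). Let $X$ be a sum of independent centered variables, each bounded by 1 in absolute value, with total variance $S^2\to\infty$. The theorem states that, uniformly for $0\le x\le S^{1/3}$,

$$P(X>xS)=\bar\Phi(x)\big(1+O((1+x^3)/S)\big).$$

Let $\Phi_j$ be the conditional distribution function of $(\eta_j-F_j)/S_j$. On the event (12), applying the theorem to both tails gives

$$|\Phi_j(x)-\Phi(x)|\le\tilde O(n^{-1/2})\,\bar\Phi(|x|)\quad\text{for }|x|\le2\log n .$$

In this range, moving $x$ by $n^{-1/3}$ changes $\Phi(x)$ by at least $cn^{-1/3}\bar\Phi(|x|)$. Hence $|\Phi_j^{-1}(\Phi(\xi))-\xi|\le n^{-1/3}$ whenever $|\xi|\le\log n$.

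Take i.i.d. standard normal $\xi_j$, independent of $\mathcal Y$ and the candidates. Generate the counts as $\eta_j=F_j+S_j\Phi_j^{-1}(\Phi(\xi_j))$, which gives them the correct joint law. W.h.p. $|\xi_j|\le\log n$ for all candidates in $\mathcal B$. Then (12) gives

$$(\eta_j-F_0)/s=\xi_j-G_j+\tilde O(n^{-1/4}),\qquad G_j=n\big(A(0)-A(d_j)\big)/s .$$

Finally, Lemma 3.2(i) and (6) give $G_j\asymp\sqrt{na^3}\,d_j^2=(d_j/\rho)^2\asymp(\Gamma_j/U)^{2/D}$. ■
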